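# Sharp DeepMDP Bounds: Bisimulation from Local Losses for Arbitrary Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A DeepMDP is a latent space model fitted by predicting rewards and next latent states. The bisimulation guarantee of Gelada et al. (2019) needs losses that are small at every state, and latent dynamics with Lipschitz constant $K<1/\gamma$. Later representation guarantees use expected losses, but cover only policies whose importance ratio $\kappa$ to the behavior policy is below $1/\gamma$. We remove both thresholds. If the behavior policy plays each action with probability at least $1/\kappa$, then the expected losses control the ordinary bisimulation metric for every $K$. The error term of our bound is optimal up to an absolute constant, uniformly in all parameters. We also determine the worst-case rates of the average value error and of the suboptimality of planning in the model. Beyond the thresholds, losses of size $\epsilon$ give a value error of order $\epsilon^\alpha$, where $\alpha=\log(1/\gamma)/\log\max\{K,\kappa\}$. Planning costs a further factor $\log^{1-\alpha}(1/\epsilon)$ exactly when $K=\kappa$. For global losses we give the exact worst case.

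## 1 Introduction

An agent that learns from rich observations usually compresses them first. A video of an inverted pendulum, for instance, can be summarized by an angle and an angular velocity. Such a summary is useful if it keeps apart the states that behave differently. Bisimulation metrics (Ferns et al., 2004; 2011) make this requirement quantitative.

Gelada et al. (2019) showed that it can be met by training a *DeepMDP*, a latent model with a reward loss and a Wasserstein transition loss. They left two questions open. First, their bisimulation bound assumes that the Lipschitz constant $K$ of the latent dynamics satisfies $\gamma K<1$. With $\gamma=0.99$, nearby trajectories may then separate by only about one percent per step, which is restrictive for an unstable system such as the pendulum. Second, the bound uses *global* losses, which are suprema over all states, whereas training minimizes *local* losses, which are expectations. They expected a local version to require a new, local notion of bisimulation metric.

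Subsequent work took that route. Delgrange et al. (2022) bound the bisimulation metric of the Markov chain induced by the behavior policy. Delgrange et al. (2026) obtain value and representation bounds for policies whose importance ratio to the behavior policy is below $1/\gamma$.

We answer both questions for bounded rewards. Our main result, Theorem 3, bounds the original bisimulation metric, with its maximum over actions, in terms of local losses. It holds for every $K$, and its error term cannot be improved by more than an absolute constant. The coverage assumption is only that the behavior policy tries every action. The main tool is a maximal inequality showing that few states can be steered into a large amount of model error.

Section 2 fixes notation. Section 3 gives the exact global bound, and Section 4 gives the local bounds with matching lower bounds. Section 5 treats a single target policy with an arbitrary importance ratio. Sections 6 and 7 discuss related work and limitations. All proofs are in Appendix A.

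## 2 Background

### 2.1 Markov Decision Processes

Let $\mathcal M=\langle\mathcal S,\mathcal A,R,P,\gamma\rangle$ be an MDP with $\mathcal S$ countable, $\mathcal A$ finite, $0<\gamma<1$ and rewards in $[0,1]$. We write $V^\pi$ for the value of a policy $\pi$, and $V^*,Q^*$ for the optimal values. The kernel and reward averaged over a stationary policy are $P_\pi$ and $R_\pi$.

Data come from a behavior policy $\pi_b$ with a stationary distribution $\xi=\xi P_{\pi_b}$. We set $\xi(s,a)=\xi(s)\pi_b(a|s)$.

### 2.2 Latent Space Models

A latent space model consists of an MDP $\bar{\mathcal M}=\langle\bar{\mathcal S},\mathcal A,\bar R,\bar P,\gamma\rangle$ and an embedding $\phi:\mathcal S\to\bar{\mathcal S}$. Here $(\bar{\mathcal S},d)$ is a complete separable metric space and $\bar R$ takes values in $[0,1]$. Bars mark the values and policies of $\bar{\mathcal M}$. A latent policy acts in $\mathcal M$ through $\phi$.

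For a pseudometric $e$, the Wasserstein distance $W_e(\mu,\nu)$ is the infimum of $\mathbb E\,e(x,y)$ over couplings of $\mu$ and $\nu$. We write $W=W_d$, and assume that the distributions on $\bar{\mathcal S}$ below have finite first moments. The pointwise losses are
$$
\ell_R(s,a)=|R(s,a)-\bar R(\phi(s),a)|,\qquad
\ell_P(s,a)=W\big(\phi P(\cdot|s,a),\bar P(\cdot|\phi(s),a)\big),
$$
where $\phi P$ is the law of the embedded next state. Their suprema are the global losses $L_R^\infty,L_P^\infty$. Their means under $\xi$ are the local losses $L_R^\xi,L_P^\xi$.

We assume that the model is $(K_R,K)$-Lipschitz for some $K_R,K>0$. That is, for all $z,z'\in\bar{\mathcal S}$ and $a\in\mathcal A$,
$$
|\bar R(z,a)-\bar R(z',a)|\le K_R\,d(z,z'),\qquad
W\big(\bar P(\cdot|z,a),\bar P(\cdot|z',a)\big)\le K\,d(z,z').
$$
No relation between $K$ and $\gamma$ is assumed.

### 2.3 Bisimulation Metrics

Regard the disjoint union $X=\mathcal S\sqcup\bar{\mathcal S}$ as one MDP, and write $R,P$ for its reward and kernel too. The bisimulation metric of Ferns et al. (2004; 2011) is the solution of
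$$
\tilde d(x,y)=\max_a\Big\{(1-\gamma)|R(x,a)-R(y,a)|+\gamma W_{\tilde d}\big(P(\cdot|x,a),P(\cdot|y,a)\big)\Big\}.\tag{1}
$$
The rewards are continuous and the kernels weakly continuous. The right side is therefore a $\gamma$-contraction on the continuous pseudometrics bounded by 1, and $\tilde d$ is its fixed point. On $\mathcal S\times\mathcal S$ it is the bisimulation metric of $\mathcal M$. Induction along value iteration gives the standard bound
$$
(1-\gamma)|V^*(x)-V^*(y)|\le(1-\gamma)\max_a|Q^*(x,a)-Q^*(y,a)|\le\tilde d(x,y).\tag{2}
$$

### 2.4 Modulus of Continuity of Value Functions

When $\gamma K\ge1$, latent values need not be Lipschitz. We use instead the modulus
$$
\omega_k(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\min\{1,k^tx\}.
$$
It is concave, nondecreasing and at most 1, and $\omega_k(cx)\le c\,\omega_k(x)$ for $c\ge1$. Splitting the sum where $k^tx$ reaches 1 shows that, for $0<x\le1$,
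$$
\omega_k(x)\asymp
\begin{cases}
x&\gamma k<1,\\
x\,(1+\log(1/x))&\gamma k=1,\\
x^{\log(1/\gamma)/\log k}&\gamma k>1,
\end{cases}\tag{3}
$$
with constants depending on $\gamma$ and $k$. In the last case the upper bound holds for all $x\ge0$.

## 3 Global DeepMDP Bounds

For global losses the worst case can be computed exactly.

**Theorem 1.** *For all $s_1,s_2\in\mathcal S$, with $\Delta=d(\phi(s_1),\phi(s_2))$,*
$$
\tilde d(s_1,s_2)\le(1-\gamma)\sum_{t\ge0}\gamma^t\min\Big\{1,\;K_RK^t\Delta+2L_R^\infty+2K_RL_P^\infty\sum_{j<t}K^j\Big\}.
$$
*For every choice of $\gamma,K_R,K,\Delta,L_R^\infty,L_P^\infty$, there is an instance with at most these losses in which both $\tilde d(s_1,s_2)$ and $(1-\gamma)|V^*(s_1)-V^*(s_2)|$ equal the right side.*

If $\gamma K<1$ and the truncation at 1 is dropped, the sum becomes
$$
\frac{(1-\gamma)K_R}{1-\gamma K}\Delta+2\Big(L_R^\infty+\frac{\gamma K_RL_P^\infty}{1-\gamma K}\Big),
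$$
which is Theorem 3 of Gelada et al. (2019). Our bound is strictly smaller when $1\le K<1/\gamma$ and $L_P^\infty>0$. For $K\ge1/\gamma$ it still tends to zero with $\Delta$ and the losses.

## 4 Local DeepMDP Bounds

Local losses say nothing about an action that is never played, so some exploration is necessary. Throughout this section we make the following assumption.

**Assumption 1.** For some $\kappa\ge2$, we have $\pi_b(a|s)\ge1/\kappa$ for all $s$ and $a$.

The condition $\kappa\ge2$ is automatic when there are at least two actions. The assumption can be checked from the policy alone, and it allows the state distributions of other policies to have unbounded density with respect to $\xi$. We write
$$
m=\max\{K,\kappa\},\qquad\alpha=\frac{\log(1/\gamma)}{\log m}.
$$

### 4.1 Value Difference Bound

Fix $\gamma,\kappa,K_R,K$. An *$\epsilon$-instance* is a tuple $(\mathcal M,\bar{\mathcal M},\phi,\pi_b,\xi)$ with these parameters such that $L_R^\xi\le\epsilon$ and $K_RL_P^\xi\le\epsilon$. Define
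$$
\rho(\epsilon)=
\begin{cases}
\epsilon&\gamma m<1,\\
\epsilon\log(1/\epsilon)&\gamma m=1,\ K\ne\kappa,\\
\epsilon\log^2(1/\epsilon)&\gamma m=1,\ K=\kappa,\\
\epsilon^\alpha&\gamma m>1.
\end{cases}
$$
Rates refer to $\epsilon\to0$, with constants depending only on $\gamma,\kappa,K$.

**Theorem 2.** *We have*
$$
\mathbb E_{s\sim\xi}\,\tilde d(s,\phi(s))\le(1-\gamma)\sum_{t\ge0}\gamma^t\min\Big\{1,\;\kappa^{t+1}L_R^\xi+K_RL_P^\xi\sum_{j<t}\kappa^{j+1}K^{t-1-j}\Big\}.\tag{4}
$$
*With suprema taken over $\epsilon$-instances,*
$$
\sup\mathbb E_\xi\,\tilde d(s,\phi(s))\;\asymp\;\sup\mathbb E_\xi|V^*(s)-\bar V^*(\phi(s))|\;\asymp\;\rho(\epsilon).
$$

Thus distribution shift and instability enter the exponent through their maximum, not their product. When $K=\kappa>1/\gamma$, inequality (4) loses a logarithmic factor, which the maximal inequality removes.

### 4.2 Representation Quality Bound

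We now state the main result, in which no constant depends on the parameters. Let $K_+=\max\{K,1\}$ and
$$
\Omega_k(x)=\max_{j\in\{0,1,\dots\}}\gamma^j\omega_k(\kappa^jx),\qquad
\mathcal E(\delta)=\Omega_1\Big(\frac{\kappa L_R^\xi}{\delta}\Big)+\gamma\,\Omega_{K_+}\Big(\frac{\kappa K_RL_P^\xi}{\delta}\Big).
$$
The definition reflects how errors arise. A policy spends $j$ steps reaching states that are $\kappa^j$ times rarer in the data, where the model may be $\kappa^j$ times less accurate. The latent dynamics then amplify that error.

**Theorem 3.**

1. *For every $\delta\in(0,1]$ there is a set $G\subseteq\mathcal S$ with $\xi(G)\ge1-\delta$, containing every state with $\xi(s)\ge\delta$, such that for all $s,s_1,s_2\in G$,*
$$
\tilde d(s,\phi(s))\le8\,\mathcal E(\delta),\qquad
\tilde d(s_1,s_2)\le\omega_K\big(K_R\,d(\phi(s_1),\phi(s_2))\big)+16\,\mathcal E(\delta).
$$
2. *For every choice of $\gamma,\kappa,K_R,K,L_R^\xi,L_P^\xi$ and $\delta\in(0,1/4)$, there is an instance with at most these losses and two states, each of probability greater than $\delta$, such that*
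$$
\phi(s_1)=\phi(s_2),\qquad\tilde d(s_1,s_2)\ge(1-\gamma)|V^*(s_1)-V^*(s_2)|\ge\tfrac16\,\mathcal E(\delta).
$$

Applying the first inequality with $\delta=\xi(s_1)$ and with $\delta=\xi(s_2)$ gives, for any two states of positive probability,
$$
\tilde d(s_1,s_2)\le\omega_K\big(K_R\,d(\phi(s_1),\phi(s_2))\big)+8\,\mathcal E(\xi(s_1))+8\,\mathcal E(\xi(s_2)).\tag{5}
$$
The local bound of Gelada et al. (2019, Theorem 2) has the same form, but controls only the value of the behavior policy. Inequality (5) controls the bisimulation metric, and hence $V^*$ and $Q^*$.

Since $\Omega_k\le\omega_m$ for $k\le m$, an $\epsilon$-instance with $\gamma m>1$ has $\mathcal E(\delta)=O((\epsilon/\delta)^\alpha)$.

### 4.3 Suboptimality Bound

Local losses also control the cost of running an optimal latent policy $\bar\pi^*$ in $\mathcal M$. This policy need not be continuous or close to $\pi_b$.

**Theorem 4.** *With the supremum taken over $\epsilon$-instances and their stationary optimal latent policies,*
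$$
\sup\mathbb E_\xi\big[V^*(s)-V^{\bar\pi^*}(s)\big]\asymp
\begin{cases}
\epsilon^\alpha\log^{1-\alpha}(1/\epsilon)&K=\kappa>1/\gamma,\\
\rho(\epsilon)&\text{otherwise.}
\end{cases}
$$

When $K=\kappa>1/\gamma$, acting on the model is therefore worse than predicting values with it, by an unbounded factor. In the extremal example, the agent repeatedly pays a small fee for a bonus that the model always predicts for the next step.

## 5 Beyond Full Action Coverage

For a single target policy, Assumption 1 can be replaced by a bound on its importance ratio. Let $\tilde d_{\bar\pi}$ be the metric (1) for the one-action MDPs obtained by running $\bar\pi$ in $\mathcal M$ and in $\bar{\mathcal M}$. This is the on-policy metric of Castro (2020), up to scaling. By (2) it bounds $(1-\gamma)$ times the value differences of $\bar\pi$.

**Corollary 1.** *Drop Assumption 1. Suppose that $\bar\pi(a|\phi(s))\le\kappa\,\pi_b(a|s)$ for all $s,a$ and some $\kappa\ge1$, and that $(\bar R_{\bar\pi},\bar P_{\bar\pi})$ is $(K_R,K)$-Lipschitz. Then (4) holds for $\tilde d_{\bar\pi}$. If $\kappa>1$, so do the upper bound $O(\rho(\epsilon))$ of Theorem 2 and part 1 of Theorem 3, with 8 and 16 replaced by $4\kappa/(\kappa-1)$ and $8\kappa/(\kappa-1)$.*

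When $\gamma\kappa<1$ and $\gamma K<1$, dropping the truncation in (4) gives
$$
\mathbb E_\xi\big|V^{\bar\pi}(s)-\bar V^{\bar\pi}(\phi(s))\big|\le\frac{L_R^\xi+\gamma K_VL_P^\xi}{1/\kappa-\gamma},\qquad K_V=\frac{K_R}{1-\gamma K}.
$$
This is the regime studied by Gelada et al. (2019) for $\kappa=1$, and by Delgrange et al. (2026) for $\kappa<1/\gamma$. Corollary 1 needs neither threshold.

## 6 Related Work

**Local guarantees.** The closest results are those of Gelada et al. (2019) and Delgrange et al. (2022; 2026), compared above. Error propagation from average losses is traditionally analyzed with concentrability coefficients (Munos and Szepesvári, 2008). Under Assumption 1 these can grow like $\kappa^t$, so their discounted sum can diverge. Dann et al. (2026) obtain a linear Wasserstein bound from a coverage constant and uniformly Lipschitz values. You et al. (2026) show that average prediction error gives no control guarantee once a planner leaves the support of the data.

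**Unstable dynamics.** The recursion for compounding Wasserstein error in Lemma 1 follows Asadi et al. (2018). Maran et al. (2023) prove that values in bounded Lipschitz MDPs are Hölder continuous below a critical exponent of the form in (3), and apply this to imitation learning. Our example for Theorem 1 adapts their clipped linear system. Combining their approach with a change of measure leads to value errors of order $\epsilon^\beta$ for $\beta<\min\{1,\alpha\}$. Our results give the endpoint, the logarithmic factors, the parameter-free constants and the matching lower bounds. For total variation error, Lobel and Parr (2024) obtain a tight simulation lemma by accounting for the saturation of accumulated error, as Theorem 1 does for Wasserstein error.

**Techniques.** The view of bisimulation metrics as values of coupled MDPs is due to Ferns and Precup (2014). Our local lower bounds are built on the familiar chain with resets (see Koenig and Simmons, 1993). The exponent $\log(1/\gamma)/\log|\mathcal A|$ also appears in tree search (Hren and Munos, 2008). Lemma 2 applies a classical truncation argument from potential theory to a controlled chain.

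## 7 Discussion on Model-Based RL

The guarantees above can be weak in practice. For $\gamma=0.99$, uniform exploration over 18 actions and $K\le18$, the exponent is $\alpha\approx0.0035$. The lower bounds show that no analysis can do better under these hypotheses. Faster rates require more structure, better state coverage, or a restricted policy class. Corollary 1 quantifies the last option for trust regions of any size.

Our results assume bounded rewards and a countable observation space, and concern population losses. If a model is known to have Lipschitz values even though $\gamma K\ge1$, bounds that use this extra information can be smaller. The lower bound in Theorem 4 allows ties between optimal latent actions to be broken unfavorably.

## 8 Conclusions

Under action coverage, the expected DeepMDP losses control the standard bisimulation metric for every Lipschitz latent model. We determined the resulting representation error up to an absolute constant, along with the exact rates of the value and planning errors. Finding the analogous sharp bounds for other transition losses, such as the energy distance, is a natural next step.

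# Appendix

## A Proofs

Replacing $d$ by $K_Rd$ leaves $K$ unchanged and multiplies $\ell_P$ by $K_R$. We therefore take $K_R=1$ throughout.

A *controlled trajectory* is an adapted process $(x_t,a_t)$ such that, given the past up to time $t$, the state $x_{t+1}$ has law $P(\cdot|x_t,a_t)$. Its actions may depend on the history and on auxiliary randomness. For a measure $\mu$ and a function $f$, we write $\mu f=\int f\,d\mu$.

### A.1 Coupling and Maximal Inequalities

Extend $\phi$ to $X$ by the identity on $\bar{\mathcal S}$, and extend $\ell_R,\ell_P$ by zero.

**Lemma 1.** *For $x,y\in X$, there are controlled trajectories $(x_t,a_t)$ from $x$ and $(y_t,a_t)$ from $y$, sharing their actions, such that*
$$
\tilde d(x,y)\le(1-\gamma)\sum_{t\ge0}\gamma^t\min\Big\{1,\;K^td(\phi(x),\phi(y))+r_t+\sum_{j<t}K^{t-1-j}p_j\Big\},
$$
*where $r_t=\mathbb E[\ell_R(x_t,a_t)+\ell_R(y_t,a_t)]$ and $p_t=\mathbb E[\ell_P(x_t,a_t)+\ell_P(y_t,a_t)]$.*

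*Proof.* Let $e(x,y)=d(\phi(x),\phi(y))$. Any coupling of two embedded laws lifts to a coupling of the original laws, by sampling each state conditionally on its embedding. The triangle inequality therefore gives
$$
W_e\big(P(\cdot|x,a),P(\cdot|y,a)\big)\le\ell_P(x,a)+Ke(x,y)+\ell_P(y,a).
$$
Similarly, $|R(x,a)-R(y,a)|\le\ell_R(x,a)+e(x,y)+\ell_R(y,a)$.

At $(x_t,y_t)$, let $a_t$ be the first maximizer in (1). Draw $(x_{t+1},y_{t+1})$ from a coupling of the two transition laws that is optimal for the cost $e$. For a continuous nonnegative cost on Polish spaces, optimal couplings can be chosen measurably in the marginals (Villani, 2009, Corollary 5.22), so this process is well defined.

The chosen coupling is also admissible for $W_{\tilde d}$. Iterating (1) and using $\tilde d\le1$ gives
$$
\tilde d(x,y)\le(1-\gamma)\sum_t\gamma^t\,\mathbb E|R(x_t,a_t)-R(y_t,a_t)|.
$$
Put $e_t=\mathbb E\,e(x_t,y_t)$. The $t$-th expectation is at most $\min\{1,r_t+e_t\}$, and $e_{t+1}\le Ke_t+p_t$. Solving this recursion proves the lemma. ∎

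In particular, for latent states,
$$
\tilde d(z,z')\le\omega_K(d(z,z')).\tag{6}
$$

Now let $\ell\ge0$ be a function on $\mathcal S\times\mathcal A$, and let $L=\mathbb E_\xi\ell$. Assumption 1 gives $\pi\le\kappa\pi_b$ for every stationary policy $\pi$. Hence
$$
\xi P_\pi\le\kappa\,\xi\quad\text{and}\quad\xi\ell_\pi\le\kappa L\qquad\text{for every stationary }\pi,\tag{7}
$$
where $\ell_\pi(s)=\sum_a\pi(a|s)\ell(s,a)$. The upper bounds use coverage only through (7).

**Lemma 2.** *Suppose that (7) holds for $\ell\ge0$ and numbers $\kappa\ge1$, $L\ge0$.*

1. *Every controlled trajectory with $s_0\sim\xi$ satisfies $\mathbb E\,\ell(s_t,a_t)\le\kappa^{t+1}L$.*
2. *Let $\kappa>1$. Let $U_\ell(s)$ be the supremum of $\mathbb E\sum_t\kappa^{-t}\ell(s_t,a_t)$ over controlled trajectories from $s$, and put $B=\kappa^2L/(\kappa-1)$. Then, for $\lambda>0$ and $0<\beta<1$,*
$$
\xi(U_\ell>\lambda)\le\frac B\lambda,\qquad\mathbb E_\xi U_\ell^\beta\le\frac{B^\beta}{1-\beta}.
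$$

*Proof.* For part 1, let $\nu_t$ be the law of $s_t$, and let $\pi_t$ be the conditional law of $a_t$ given $s_t$. Then $\nu_{t+1}=\nu_tP_{\pi_t}$, so $\nu_t\le\kappa^t\xi$ by induction. Hence $\nu_t\ell_{\pi_t}\le\kappa^{t+1}L$.

For part 2, suppose first that $\ell$ is bounded. Then $U=U_\ell$ is the optimal value of an MDP with reward $\ell$ and discount $1/\kappa$. A discounted MDP with countably many states, finitely many actions and bounded rewards has a stationary optimal policy $\pi$ (Puterman, 1994, Section 6.2). Thus
$$
U=\ell_\pi+\Gamma U,\qquad\Gamma=P_\pi/\kappa.
$$
By (7), $\eta=\xi-\xi\Gamma$ is a nonnegative measure.

Let $f=\min\{U,\lambda\}$. Where $U\le\lambda$, we have $f-\Gamma f\ge U-\Gamma U\ge0$. Where $U>\lambda$, we have $f-\Gamma f\ge\lambda-\lambda/\kappa$. Therefore
$$
\lambda(1-1/\kappa)\,\xi(U>\lambda)\le\xi(f-\Gamma f)=\eta f\le\eta U=\xi\ell_\pi\le\kappa L.
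$$
For unbounded $\ell$, apply this to $\min\{\ell,n\}$ and use $U_{\min\{\ell,n\}}\uparrow U_\ell$. Finally,
$$
\mathbb E_\xi U_\ell^\beta\le\int_0^\infty\beta\lambda^{\beta-1}\min\{1,B/\lambda\}\,d\lambda=\frac{B^\beta}{1-\beta}.\qquad∎
$$

**Lemma 3.** *Let $k\ge1$, $\kappa>1$ and $v_j\ge0$, with $\sum_j\kappa^{-j}v_j\le u<\infty$. Then*
$$
(1-\gamma)\sum_{t\ge0}\gamma^t\min\Big\{1,\sum_{j\le t}k^{t-j}v_j\Big\}\le2\,\Omega_k(u).
$$

*Proof.* We may assume $u>0$. If $k\ge\kappa$, the inner sum is at most $k^tu$, so the left side is at most $\omega_k(u)$.

If $k<\kappa$, let $n\ge0$ be the least integer with $\kappa^nu\ge1$. The terms $t\ge n$ contribute at most $\gamma^n=\gamma^n\omega_k(\kappa^nu)\le\Omega_k(u)$. The terms $t<n$ contribute at most
$$
\sum_{j<n}\frac{v_j}{\kappa^ju}\,\gamma^j(1-\gamma)\sum_{i<n-j}\gamma^ik^i\kappa^ju
\;\le\;\sum_{j<n}\frac{v_j}{\kappa^ju}\,\gamma^j\omega_k(\kappa^ju)\;\le\;\Omega_k(u).
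$$
The first inequality holds because $k^i\kappa^ju<1$ whenever $i+j<n$. ∎

### A.2 Global DeepMDP

*Proof of Theorem 1.* The upper bound is Lemma 1 with $r_t\le2L_R^\infty$ and $p_t\le2L_P^\infty$.

For equality, use a single action, and let $[\,\cdot\,]$ denote clipping to $[0,1]$. Take $\bar{\mathcal S}=\mathbb R$, with transition $z\mapsto Kz$ and reward $[\frac12+z]$. Let $z_0=\Delta/2$ and $z_{t+1}=Kz_t+L_P^\infty$. The true MDP has states $(\pm,t)$ for $t\ge0$, transitions $(\pm,t)\mapsto(\pm,t+1)$, and
$$
\phi(\pm,t)=\pm z_t,\qquad R(\pm,t)=\big[\tfrac12\pm(z_t+L_R^\infty)\big].
$$
Its losses are within the given bounds. The rewards from $(+,0)$ and $(-,0)$ differ at time $t$ by $\min\{1,2z_t+2L_R^\infty\}$, always with the same sign. This is the $t$-th minimum in the theorem, so the normalized value difference equals the bound. By (2), so does $\tilde d$. ∎

### A.3 A Family of Hard Instances

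The *lock* has states $0,1,2,\dots$ and two actions. The action **go** moves $i$ to $i+1$, and **stop** moves $i$ to $0$. The behavior policy plays go with probability $1/\kappa$. Since $\kappa\ge2$, it satisfies Assumption 1. Its stationary distribution satisfies
$$
\xi(i)=(1-1/\kappa)\kappa^{-i}\ge\tfrac12\kappa^{-i},\qquad\xi(i\ge j,\ a=\text{go})=\kappa^{-j-1}.
$$

For $j\ge0$ and $h\in[0,1]$, define the instance $\mathcal I(j,h)$ on the lock as follows. The latent space is $[0,1]$, with $\bar R(z,a)=z$. Go maps $z$ to $\min\{1,Kz\}$, and stop maps $z$ to $0$. This model is $(1,K)$-Lipschitz and has $\bar V^*(0)=0$. Set
$$
\phi(i)=0\ \ (i\le j),\qquad\phi(j+1+t)=\min\{1,K_+^th\}\ \ (t\ge0),\qquad R(i,a)=\phi(i).
$$
Then $\ell_R=0$. The loss $\ell_P(i,a)$ vanishes unless $i\ge j$ and $a=\text{go}$, where it is at most $h$. Evaluating the policy that always plays go, we obtain
$$
L_P^\xi\le\kappa^{-j-1}h,\qquad(1-\gamma)V^*(i)\ge\gamma^{j+1-i}\omega_{K_+}(h)\quad(i\le j).\tag{8}
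$$

### A.4 Local Value Difference

Here and in A.6, let $T=\lceil\log_m(1/\epsilon)\rceil$. Then $T\asymp\log(1/\epsilon)$, $m^T\epsilon\asymp1$ and $\gamma^T\asymp\epsilon^\alpha$. Put $w_t=t+1$ if $K=\kappa$, and $w_t=1$ otherwise. We call the case $K=\kappa>1/\gamma$ *resonant*. Summing the series shows that, outside this case,
$$
\gamma^T+\epsilon\sum_{t<T}w_t(\gamma m)^t\lesssim\rho(\epsilon).\tag{9}
$$

*Proof of Theorem 2.* **Upper bounds.** Apply Lemma 1 to $(s,\phi(s))$. The second trajectory stays in $\bar{\mathcal S}$ and has no loss. Averaging over $s\sim\xi$, Jensen's inequality and Lemma 2(1) give (4).

The second argument of the minimum in (4) is $O(\epsilon w_tm^t)$. Hence (9) gives the rate outside the resonant case.

In the resonant case, let $U=U_{\ell_R+\ell_P}$. In Lemma 1 we have $r_t+\sum_{j<t}\kappa^{t-1-j}p_j\le\kappa^tU(s)$. By (3),
$$
\tilde d(s,\phi(s))\le\omega_\kappa(U(s))\lesssim U(s)^\alpha.
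$$
Since $\alpha<1$, Lemma 2(2) gives $\mathbb E_\xi U^\alpha\lesssim\epsilon^\alpha$. The upper bounds for values follow from (2).

**Lower bounds.** By (2), it suffices to treat values. Let $g_j=\min\{1,\kappa^{j+1}\epsilon\}$ and
$$
H_j=\gamma^{j+1}\omega_K(g_j)\sum_{i\le j}(\gamma\kappa)^{-i}.
$$
By (8), $\mathcal I(j,g_j)$ is an $\epsilon$-instance with mean value error at least $H_j/2$. It remains to check that
$$
\sup_jH_j\gtrsim\rho(\epsilon).\tag{10}
$$

- If $\gamma m<1$ or $K>\kappa$, then $H_0=\gamma\omega_K(\kappa\epsilon)\gtrsim\rho(\epsilon)$ by (3).
- If $K\le\kappa$ and $\gamma\kappa\ge1$, use $g_T=1$ and $\omega_K(1)\ge1-\gamma$. This gives $H_T\gtrsim\epsilon^\alpha$ when $\gamma\kappa>1$, and $H_T\gtrsim\epsilon T$ when $\gamma\kappa=1$.
- The only case left is $K=\kappa=1/\gamma$. Take $j=\lfloor T/2\rfloor$. Then $g_j=\kappa^{j+1}\epsilon\asymp\sqrt\epsilon$, so $\omega_K(g_j)\asymp\kappa^{j+1}\epsilon T$ by (3). Hence $H_j\asymp\epsilon T^2$. ∎

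### A.5 Local Representation Quality

*Proof of Theorem 3.* **Part 1.** Let $c=2\kappa/(\kappa-1)$, so that $c\le4$. Define
$$
G=\big\{s:\ U_{\ell_R}(s)\le c\kappa L_R^\xi/\delta\ \text{ and }\ U_{\ell_P}(s)\le c\kappa L_P^\xi/\delta\big\}.
$$
By Lemma 2(2), each condition fails on a set of probability at most $\delta/2$. (If a loss is zero, let $\lambda\downarrow0$.) Hence $\xi(G)\ge1-\delta$, and a state with $\xi(s)\ge\delta$ can fail neither condition.

For $s\in G$, apply Lemma 1 to $(s,\phi(s))$. The function $\min\{1,\cdot\}$ is subadditive, so after shifting the index of the transition term,
$$
\tilde d(s,\phi(s))\le(1-\gamma)\sum_t\gamma^t\min\Big\{1,\sum_{j\le t}r_j\Big\}+\gamma(1-\gamma)\sum_t\gamma^t\min\Big\{1,\sum_{j\le t}K_+^{t-j}p_j\Big\}.
$$
By definition, $\sum_j\kappa^{-j}r_j\le U_{\ell_R}(s)$ and $\sum_j\kappa^{-j}p_j\le U_{\ell_P}(s)$. Lemma 3 and $\Omega_k(cx)\le c\,\Omega_k(x)$ now give
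$$
\tilde d(s,\phi(s))\le2\,\Omega_1(U_{\ell_R}(s))+2\gamma\,\Omega_{K_+}(U_{\ell_P}(s))\le2c\,\mathcal E(\delta).
$$
The bound for pairs, and also (5), follow from (6) and the triangle inequality along $s_1,\phi(s_1),\phi(s_2),s_2$.

**Part 2.** Add to the lock an absorbing state $\bot$ with reward $0$ and $\phi(\bot)=0$. It has no loss under the latent model of A.3. Use the stationary distribution that gives the lock total mass $3\delta$. Then $\xi(0)\ge3\delta/2$ and $\xi(\bot)=1-3\delta>\delta$. We take $s_1=0$ and $s_2=\bot$, noting that $V^*(\bot)=0$, and give two instances.

First use $\mathcal I(j,h)$ with $h=\min\{1,\kappa^{j+1}L_P^\xi/(3\delta)\}$. By (8), its transition loss is at most $L_P^\xi$. Since $\omega_{K_+}$ is constant on $[1,\infty)$, the best choice of $j$ gives
$$
(1-\gamma)V^*(0)\ge\gamma\,\Omega_{K_+}\Big(\frac{\kappa L_P^\xi}{3\delta}\Big)\ge\frac\gamma3\,\Omega_{K_+}\Big(\frac{\kappa L_P^\xi}{\delta}\Big).
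$$

Second, keep the same latent model but set $\phi\equiv0$. Give reward $h=\min\{1,\kappa^{j+1}L_R^\xi/(3\delta)\}$ for go at states $i\ge j$, and reward $0$ otherwise. The transition loss is zero, the reward loss is at most $L_R^\xi$, and $(1-\gamma)V^*(0)=\gamma^jh$. For the best $j$ this is at least $\frac13\Omega_1(\kappa L_R^\xi/\delta)$.

One of the two instances therefore has $(1-\gamma)V^*(0)\ge\mathcal E(\delta)/6$. ∎

### A.6 Local Suboptimality

*Proof of Theorem 4.* **Upper bound.** Write $\bar\pi=\bar\pi^*$, $f=\bar V^*\circ\phi$ and $\ell=\ell_R+\ell_P$. Theorem 2 bounds $\mathbb E_\xi|V^*-f|$, so it remains to bound $\mathbb E_\xi|V^{\bar\pi}-f|$.

By (2) and (6), $\bar V^*$ has the concave modulus of continuity $\omega_K/(1-\gamma)$. Every action $a$ played by $\bar\pi$ at $s$ satisfies $f(s)=\bar Q^*(\phi(s),a)$. An optimal coupling and Jensen's inequality give, for such an action,
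$$
\big|R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}f(s')-f(s)\big|
\le\ell_R(s,a)+\frac{\gamma\,\omega_K(\ell_P(s,a))}{1-\gamma}
\le\frac{2\,\omega_K(\ell(s,a))}{1-\gamma}.
$$
The last step uses $\ell_R\le1$ and $(1-\gamma)x\le\omega_K(x)$ on $[0,1]$.

Let $v_t(s)$ be the mean of $\ell(s_t,a_t)$ when $\bar\pi$ is run in $\mathcal M$ from $s$. Summing the residuals along this trajectory and applying Jensen's inequality gives
$$
|V^{\bar\pi}(s)-f(s)|\le\frac{2Z(s)}{1-\gamma},\qquad Z(s)=\sum_t\gamma^t\omega_K(v_t(s)).
$$
By Lemma 2(1), $\mathbb E_\xi v_t\le2\kappa^{t+1}\epsilon$. Applying Jensen's inequality once more and expanding $\omega_K$,
$$
\mathbb E_\xi Z\lesssim\sum_{n\ge0}\gamma^n\sum_{t+i=n}\min\{1,\kappa^tK^i\epsilon\}.
$$
For $n<T$ the inner sum is $O(\epsilon w_nm^n)$. For $n\ge T$ there are two cases.

- If $K\ne\kappa$, put $\theta=\min\{K,\kappa\}/m<1$. The inner sum is at most $\sum_{l\ge0}\min\{1,\epsilon m^n\theta^l\}\lesssim1+n-T$. These terms contribute $O(\gamma^T)$ in total.
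- If $K=\kappa$, the inner sum is at most $n+1$. These terms contribute $O(T\gamma^T)$, which is $O(\rho(\epsilon))$ when $\gamma m\le1$.

Together with (9), this settles every case except the resonant one. There $\gamma=\kappa^{-\alpha}$, so (3) and Hölder's inequality give
$$
Z(s)\lesssim\gamma^T+\sum_{t<T}\big(\kappa^{-t}v_t(s)\big)^\alpha\le\gamma^T+T^{1-\alpha}U_\ell(s)^\alpha.
$$
By Lemma 2(2), $\mathbb E_\xi Z\lesssim T^{1-\alpha}\epsilon^\alpha$.

**Lower bound.** Fix $h_0,\dots,h_{n-1}\in[0,1]$, and let $h_i=0$ for $i\ge n$. Put $b=\max\{1,2/K\}$. Define an ultrametric on $\{0,\dots,n\}$ by $D(i,i')=b^{\,n-\min\{i,i'\}}$ for $i\ne i'$. The latent space is $\{0,\dots,n\}\times[0,1]$ with metric $D(i,i')+|y-y'|$. The model at $(i,y)$ is as follows.

| Action | Next latent state | Reward |
|---|---|---|
| go | $(\min\{i+1,n\},\,h_i)$ | $\frac12\big(1-\gamma\,\omega_K(h_i)\big)$ |
| stop | $(0,\,\min\{1,Ky\})$ | $\frac12\big(1+(1-\gamma)y\big)$ |

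For $i\ne i'$ we have $D=D(i,i')\ge b\ge1$. Hence the rewards are 1-Lipschitz, and the images under go are at distance at most $D/b+1\le2D/b\le KD$. For $i=i'$ these images coincide. The map for stop is also $K$-Lipschitz, so the model is $(1,K)$-Lipschitz.

We claim that
$$
\bar V^*(i,y)=\frac1{2(1-\gamma)}+\frac12\,\omega_K(y).
$$
On $[0,1]$ we have $\omega_K(y)=(1-\gamma)y+\gamma\,\omega_K(\min\{1,Ky\})$, so the Bellman backup of this function under stop is the function itself. Its backup under go is $1/(2(1-\gamma))$. This proves the claim. It also shows that playing go exactly when $y=0$ is an optimal latent policy $\bar\pi^*$.

Let the true MDP be the lock, with $\phi(i)=(\min\{i,n\},0)$ and $R(i,a)=\bar R(\phi(i),a)$. The only nonzero losses are $\ell_P(i,\text{go})=h_i$. Always stopping is optimal and has value $1/(2(1-\gamma))$, whereas $\bar\pi^*$ always plays go. Thus
$$
L_P^\xi\le\sum_i\kappa^{-i-1}h_i,\qquad V^*(i)-V^{\bar\pi^*}(i)=\frac12\sum_{t\ge0}\gamma^{t+1}\omega_K(h_{i+t}).
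$$

Taking $n=j+1$, $h_j=g_j$ and all other $h_i=0$ gives an $\epsilon$-instance with mean suboptimality at least $H_j/4$. By (10), the supremum is $\gtrsim\rho(\epsilon)$.

In the resonant case, take instead $n=T$ and $h_i=\kappa^i\epsilon/T\le1$ for $i<T$. This is again an $\epsilon$-instance. Since $\xi(0)\ge1/2$, (3) shows that its mean suboptimality is at least a constant times
$$
\sum_{t<T}\gamma^t\big(\kappa^t\epsilon/T\big)^\alpha=T^{1-\alpha}\epsilon^\alpha.\qquad∎
$$

### A.7 A Single Target Policy

*Proof of Corollary 1.* Consider the one-action MDPs induced by $\bar\pi$. By convexity of the absolute value and of $W$, their pointwise losses are at most the $\bar\pi$-averages of $\ell_R$ and $\ell_P$. The $\xi$-means of these losses are therefore at most $\kappa L_R^\xi$ and $\kappa L_P^\xi$. Also $\xi P_{\bar\pi}\le\kappa\,\xi P_{\pi_b}=\kappa\,\xi$.

Thus (7) holds for the only policy of the induced MDP, and the upper bound proofs in A.4 and A.5 apply. Inequality (4) uses only Lemma 2(1), which needs $\kappa\ge1$. The remaining bounds need $\kappa>1$, and the constants in A.5 are $2c$ and $4c$ with $c=2\kappa/(\kappa-1)$. ∎
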